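\documentclass[11pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,enumitem}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Ev}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\title[A short proof of moment stability]{A short proof of the
Ganguly--Chatterjee moment stability theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Consider a nonnegative adapted process $V_n$ with a bounded initial value,
uniformly negative drift outside a set on which it is bounded, and a uniform
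$L^p$ bound on steps taken from that set, where $p>2$. Suppose that the
centered conditional $p$-th moment of $V_{n+1}$ is at most $C(1+V_n^s)$. For
$0\le s<p/2-1$, Ganguly and Chatterjee proved that $\sup_n\EE[V_n^r]<\infty$
for $r$ below an exponent $\varsigma(s,p)\le p-1$. We give a short proof,
consisting of one Taylor expansion and a sum over the last exit time from a
level set. It yields the conclusion for all $0\le s<p/2$ and $0\le r<p-1$.
Examples show that neither upper endpoint can be included.
\end{abstract}

\maketitle

\section{Introduction}

This paper is about moment stability of a discrete-time process $\{X_n\}$: given
a nonnegative function $V$, one asks for bounds on $\EE[V(X_n)^r]$ that do not
depend on $n$. For time-homogeneous Markov chains such bounds are commonly
deduced from Foster--Lyapunov criteria and ergodic theorems \cite{MT}. A
controlled or adversarially driven system need not have an invariant
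distribution, and one then has to argue directly from a drift condition such as
\begin{equation}\label{eq:drift}
\EE[V(X_{n+1})-V(X_n)\mid\F_n]\le -A<0\quad\text{on }\{X_n\notin\D\},
\end{equation}
where $V$ is bounded on $\D$, together with some control of the jumps.

Hajek \cite{Haj} treated jumps with exponential moments. Pemantle and Rosenthal
\cite{PR} showed that a constant bound on the conditional $p$-th moments of the
jumps, with $p>2$, gives bounded moments of every order $r<p-1$; a
multidimensional version appears in \cite{GCLK}. Ganguly and Chatterjee
\cite[Theorem 2.2]{GC} require only that the \emph{centered} conditional $p$-th
moment of $V(X_{n+1})$ be at most $C(1+V(X_n)^s)$, with $0\le s<p/2-1$, along
with an $L^p$ bound on steps taken from $\D$. Their theorem thus covers
multiplicative noise. It gives bounded moments of order $r<\varsigma(s,p)$,
where
\begin{equation}\label{eq:GC}
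\varsigma(s,p)=
\begin{cases}
p-2, & \text{if } 2<p<4 \text{ and } \frac{(p-2)^2}{2p}\le s<1-\frac2p,\\[3pt]
p-1-\frac{ps}{p-2}, & \text{otherwise.}
\end{cases}
\end{equation}
The proofs in \cite{PR,GCLK,GC} decompose according to the last visit to $\D$
and apply Burkholder's inequality. This reaches $r<p/2-1$, and a second
decomposition, at a level crossing or a large jump, is used to go further. In
\cite{GC} the state dependence calls in addition for a Gronwall-type iteration
and a bootstrap.

Our purpose is to give a simpler proof of the theorem of Ganguly and Chatterjee.
We spend half of the drift on a clock, and use the other half to absorb the
noise. Precisely, a Taylor expansion shows that for each $k$
\begin{equation}\label{eq:super}
\Bigl(V(X_n)+\tfrac A2(n-k)\Bigr)^p,\qquad n\ge k,
\end{equation}
is a supermartingale for as long as $V(X_n)$ stays above a fixed level. By
Markov's inequality, an excursion above that level which began $j$ steps ago
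contributes $O((u+j)^{-p})$ to $\PP(V(X_n)>u)$. Summing over $j$ finishes the
proof. The result, Theorem \ref{thm:main}, keeps the other hypotheses of
\cite{GC}, allows all $0\le s<p/2$, and replaces $\varsigma(s,p)$ by $p-1$.

Both ingredients have a history. The last exit decomposition, and the addition of
a linear function of time to the process, are taken from \cite{PR}.
Supermartingales formed from a power of ``state plus time'' are a standard tool
for passage-time moments; see Aspandiiarov, Iasnogorodski and Menshikov
\cite{AIM}. Up to additive constants, functions of the form \eqref{eq:super} are
also those that Douc, Fort, Moulines and Soulier \cite[Proposition 2.1]{DFMS}
associate with the polynomial drift condition of Jarner and Roberts \cite{JR}.
Passing from a drift condition on $V$ to one on a power of $V$ is likewise
familiar; see, for instance, \cite{BdS}. The contribution here is the observation
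that \eqref{eq:super} can be used at the full exponent $p$ under the centered,
state-dependent hypothesis, and that it then replaces all the martingale
estimates.

Section \ref{sec:main} contains the theorem, its proof, and two examples showing
that the ranges of $r$ and $s$ are optimal. Section \ref{sec:app} applies it to
systems whose multiplicative noise has only finitely many moments. The ergodicity
results of \cite{GC} are not considered.

\medskip\noindent
\emph{Notation and terminology:} We write $\N=\{0,1,2,\dots\}$. All random
variables are defined on a filtered probability space
$(\Omega,\F,\{\F_n\}_{n\in\N},\PP)$, and relations between them hold almost
surely. The indicator of an event $E$ is $\one_E$. The Euclidean norm and the
induced operator norm are both denoted by $\|\cdot\|$.

\section{Mathematical framework and main result}\label{sec:main}

Let $\{X_n\}$ be an adapted process with values in a measurable space
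$\mathcal S$, and let $V:\mathcal S\to[0,\infty)$ be measurable. No Markov
property is assumed. Put
\[
V_n=V(X_n),\qquad m_n=\EE[V_{n+1}\mid\F_n],\qquad \Delta_n=V_{n+1}-m_n .
\]

\subsection{Uniform bounds for tails and moments}

\begin{assumption}\label{ass}
There are a measurable set $\D\subset\mathcal S$, positive constants $A,B,C,J$,
and exponents $p>2$ and $0\le s<p/2$ such that, for every $n\in\N$,
\begin{enumerate}[label={\rm(2.1-\alph*)},leftmargin=*]
\item\label{a:drift} $m_n\le V_n-A$ on $\{X_n\notin\D\}$;
\item\label{a:jump} $\Xi_n:=\EE\bigl[|\Delta_n|^p\mid\F_n\bigr]\le C(1+V_n^s)$;
\item\label{a:set} $V\le J$ on $\D$, and
$\EE\bigl[m_n^p\one_{\{X_n\in\D\}}\bigr]\le B$.
\end{enumerate}
\end{assumption}

\begin{theorem}\label{thm:main}
Let Assumption \ref{ass} hold, and let $V_0\le v_0$ for a constant $v_0$, as is
the case when $X_0=x_0$ is deterministic. Then there is a constant $\mathcal C$,
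depending only on $A,B,C,J,p,s$ and $v_0$, such that
\begin{equation}\label{eq:tail}
\sup_{n\in\N}\PP(V_n>u)\le \mathcal C\,u^{1-p}\qquad\text{for all }u>0.
\end{equation}
Consequently, $\sup_{n\in\N}\EE[V(X_n)^r]<\infty$ for every $0\le r<p-1$.
\end{theorem}

\begin{remark}\leavevmode
\begin{itemize}[leftmargin=*]
\item Assumption \ref{ass} is \cite[Assumption 2.1]{GC} with $s<p/2-1$ relaxed to
$s<p/2$. By \eqref{eq:GC}, $\varsigma(s,p)\le p-1$, with equality only for $s=0$.
Hence Theorem \ref{thm:main} contains \cite[Theorem 2.2]{GC} in all its cases.
\item Conditions \ref{a:drift} and \ref{a:set} give
$\EE[V_{n+1}]\le\EE[V_n]+B^{1/p}$. So each $V_n$ is integrable, and
$\EE[\Delta_n\mid\F_n]=0$.
\end{itemize}
\end{remark}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Set $a=A/2$, and let $K\ge\max\{A,J,v_0\}$ be the level chosen in Proposition
\ref{prop:step} below. For $1\le k\le n$, let
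\[
\Ev_{k,n}=\{V_{k-1}\le K\}\cap\{V_i>K\text{ for all }k\le i\le n\}
\]
be the event that an excursion above $K$ starts at time $k$ and is still in
progress at time $n$. Proposition \ref{prop:exc} below bounds
$\EE[(V_n+a(n-k))^p\one_{\Ev_{k,n}}]$ by a constant $M$.

Since $V_0\le K$, the events $\Ev_{1,n},\dots,\Ev_{n,n}$ partition $\{V_n>K\}$.
For $u\ge K$, Markov's inequality therefore gives
\[
\PP(V_n>u)=\sum_{k=1}^n\PP\bigl(\{V_n>u\}\cap\Ev_{k,n}\bigr)
\le\sum_{j=0}^\infty\frac{M}{(u+aj)^p}
\le \frac M{u^p}+\frac{M\,u^{1-p}}{a(p-1)}\le\frac{2M}{a}\,u^{1-p}.
\]
Thus \eqref{eq:tail} holds with $\mathcal C=\max\{2M/a,K^{p-1}\}$, the case $u<K$
being trivial. For $0<r<p-1$,
\[
\EE[V_n^r]=\int_0^\infty ru^{r-1}\PP(V_n>u)\,du\le 1+\frac{r\,\mathcal C}{p-1-r},
\]
and for $r=0$ there is nothing to prove.
\end{proof}

It is worth comparing this with the earlier arguments. In \cite{GC} the noise is
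accumulated along an excursion before it is estimated. This brings in moments of
$\Xi_n$, and hence of $V_n$, which are the quantities to be bounded. In
Proposition \ref{prop:step} the noise of each step is absorbed by the drift of the
same step, so no preliminary moment bound is needed and $s$ does not affect the
range of $r$.

The argument also proves \cite[Theorem 1]{PR}. There $X_n$ is real valued,
$X_0\le J_0$, the drift is at most $-A_0<0$ above $J_0$, and
$\EE[|X_{n+1}-X_n|^p\mid\F_n]\le L$. Take $V(x)=x^+$. Then $\Xi_n\le2^pL$ and
$m_n\le V_n+L^{1/p}$. On $\{X_n>J_0^+\}$ we have
$X_{n+1}^-\le|X_{n+1}-X_n|^pX_n^{1-p}$, and so $m_n\le V_n-A_0+LV_n^{1-p}$.
Assumption \ref{ass} follows with $s=0$, $A=A_0/2$ and $\D=(-\infty,J]$ for a
large $J$.

It remains to prove the two propositions. Both are stated under the hypotheses of
Theorem \ref{thm:main}, with $a=A/2$.

\begin{proposition}\label{prop:step}
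There is a constant $K\ge\max\{A,J,v_0\}$, depending only on $A,C,J,p,s$ and
$v_0$, such that for all $n\in\N$ and $t\ge0$,
\[
\EE\bigl[(V_{n+1}+t+a)^p\mid\F_n\bigr]\le(V_n+t)^p\quad\text{on }\{V_n>K\}.
\]
\end{proposition}

\begin{proof}
Let $z\ge0$ and $h\in\R$. Between $z$ and $z+h$ the second derivative of
$|\cdot|^p$ is at most $p(p-1)2^{p-2}(z^{p-2}+|h|^{p-2})$. By Taylor's formula,
with $c_p=p(p-1)2^{p-3}$,
\begin{equation}\label{eq:taylor}
|z+h|^p\le z^p+pz^{p-1}h+c_p\bigl(z^{p-2}h^2+|h|^p\bigr).
\end{equation}
Put $\psi(z)=C(1+(z+a)^s)$. Since $s<p/2<p-1$, both $z^{p-2}\psi(z)^{2/p}$ and
$\psi(z)$ are $o(z^{p-1})$ as $z\to\infty$. Choose $K\ge\max\{A,J,v_0\}$ so that
\begin{equation}\label{eq:K}
c_p\bigl(z^{p-2}\psi(z)^{2/p}+\psi(z)\bigr)\le p\,a\,z^{p-1}
\qquad\text{for all }z\ge K-a.
\end{equation}

Now work on $\{V_n>K\}$. The variable $Z=V_n+t-a$ is $\F_n$-measurable and
satisfies $Z>K-a>0$. As $K\ge J$, we have $X_n\notin\D$, so \ref{a:drift} and
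\ref{a:jump} give
\[
0\le V_{n+1}+t+a\le Z+\Delta_n\qquad\text{and}\qquad\Xi_n\le\psi(Z).
\]
Moreover $\EE[\Delta_n\mid\F_n]=0$, and $\EE[\Delta_n^2\mid\F_n]\le\Xi_n^{2/p}$ by
Jensen's inequality. Using \eqref{eq:taylor}, \eqref{eq:K} and convexity in turn,
we obtain
\begin{align*}
\EE\bigl[(V_{n+1}+t+a)^p\mid\F_n\bigr]
&\le Z^p+c_p\bigl(Z^{p-2}\psi(Z)^{2/p}+\psi(Z)\bigr)\\
&\le Z^p+p\,a\,Z^{p-1}\le(Z+a)^p=(V_n+t)^p.\qedhere
\end{align*}
\end{proof}

\begin{proposition}\label{prop:exc}
For all $1\le k\le n$,
\[
\EE\bigl[(V_n+a(n-k))^p\one_{\Ev_{k,n}}\bigr]\le
M:=3^{p-1}\bigl(K^p+B+C(1+K^s)\bigr).
\]
\end{proposition}

\begin{proof}
On $\{V_{k-1}\le K\}\in\F_{k-1}$, conditions \ref{a:drift} and \ref{a:jump} give
\[
V_k\le K+m_{k-1}\one_{\{X_{k-1}\in\D\}}+|\Delta_{k-1}|
\qquad\text{and}\qquad \Xi_{k-1}\le C(1+K^s).
\]
Taking $p$-th powers in the first inequality and using \ref{a:set} proves the case
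$n=k$. Next, $\Ev_{k,n}\in\F_n$ and
$\Ev_{k,n+1}\subset\Ev_{k,n}\subset\{V_n>K\}$. Proposition \ref{prop:step} with
$t=a(n-k)$ therefore yields
\[
\EE\bigl[(V_{n+1}+t+a)^p\one_{\Ev_{k,n+1}}\bigr]
\le\EE\bigl[(V_{n+1}+t+a)^p\one_{\Ev_{k,n}}\bigr]
\le\EE\bigl[(V_n+t)^p\one_{\Ev_{k,n}}\bigr],
\]
and the assertion follows by induction on $n$.
\end{proof}

The proof of Theorem \ref{thm:main} is now complete.

\subsection{Sharpness of the exponents}

In both examples $\mathcal S=\N$, $\D=\{0\}$, $X_0=0$, the filtration is the
natural one, and $p>2$ is arbitrary. The first adapts
\cite[Section 3, Example 2]{PR}. The second is a standard birth and death chain
with drift of order $1/x$.

\begin{example}[The conclusion can fail for $r=p-1$, even when $s=0$]
Let $V(x)=x$. From a positive state the process moves down by one. If it is at $0$
at a time $4^l-j$ with $2\le j\le l$, it jumps to $2j$ with probability $j^{-p}$.
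In all other cases it stays at $0$. On $\{X_n=0\}$ we have
$\EE[X_{n+1}^p\mid\F_n]\le2^p$, and elsewhere $\Delta_n=0$. So Assumption
\ref{ass} holds with $A=1$ and $s=0$.

A jump made at time $4^l-j$ gives $X_{4^l}=j+1$, and the process is back at $0$ by
time $4^l+l+1\le4^{l+1}-(l+1)$. Hence $X_{4^l-l}=0$ for each $l\ge2$, and
\[
\PP(X_{4^l}=j+1)\ge j^{-p}\prod_{i\ge2}(1-i^{-2})=\tfrac12\,j^{-p},
\qquad 2\le j\le l.
\]
It follows that $\EE[X_{4^l}^{p-1}]\ge\frac12\sum_{j=2}^l1/j\to\infty$. Summing
the same lower bound over $j\ge u$ shows that the order $u^{1-p}$ in
\eqref{eq:tail} is attained.
\end{example}

\begin{example}[If $s=p/2$, the conclusion can fail for any given $r>0$]
Choose $\gamma\in(1/2,1)$ with $\gamma\le r+1/2$. Let the chain move from $0$ to
$1$, and from $x\ge1$ to $x\pm1$ with probability $(1\mp\gamma/x)/2$. Take
$V(x)=x^2$, so that $V_{n+1}-V_n=2X_n(X_{n+1}-X_n)+1$. Then $m_n=V_n-(2\gamma-1)$
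on $\{X_n\ne0\}$, $m_n=1$ on $\{X_n=0\}$, and $|\Delta_n|\le4V_n^{1/2}$. Thus
\ref{a:drift}--\ref{a:set} hold with $s=p/2$.

The reversible measure $\pi$ satisfies, for $x\ge1$,
\[
\frac{\pi(x+1)}{\pi(x)}=\frac{1-\gamma/x}{1+\gamma/(x+1)}
=1-\frac{2\gamma}{x}+O(x^{-2}),
\]
so $\pi(x)$ is asymptotic to a positive multiple of $x^{-2\gamma}$. It can
therefore be normalized to a probability, and the Ces\`aro averages of
$\PP(X_n=x)$ converge to $\pi(x)$. Since $2r-2\gamma\ge-1$, Fatou's lemma gives
$\sup_n\EE[V_n^r]\ge\sum_xx^{2r}\pi(x)=\infty$.
\end{example}

\section{Application}\label{sec:app}

The wider range of exponents is useful when the noise has only finitely many
moments. Consider the $\R^d$-valued system
\begin{equation}\label{eq:sys}
X_{n+1}=H_n(X_n)+G_n(X_n)\xi_{n+1},\qquad X_0=x_0,
\end{equation}
where $H_n:\R^d\to\R^d$ and $G_n:\R^d\to\R^{d\times d'}$ are measurable and
$\{\xi_n\}$ is an adapted $\R^{d'}$-valued sequence.

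\begin{proposition}\label{prop:app}
Suppose that there are $p>2$, $0\le g<1/2$ and $\delta,\kappa,R>0$ such that, for
all $n$ and $x$,
\begin{enumerate}[label={\rm(M-\arabic*)},leftmargin=*]
\item $\|H_n(x)\|\le\max\{\|x\|-\delta,R\}$ and
$\|G_n(x)\|\le\kappa(1+\|x\|)^g$;
\item $\EE[\xi_{n+1}\mid\F_n]=0$ and $\EE[\|\xi_{n+1}\|^p\mid\F_n]\le1$.
\end{enumerate}
Then the solution of \eqref{eq:sys} satisfies $\sup_n\EE\|X_n\|^r<\infty$ for
every $0\le r<p-1$.
\end{proposition}

\begin{proof}
Let $V(x)=\|x\|$ and $\sigma(v)=\kappa(1+v)^g$. Because the noise is
conditionally centered,
\[
m_n^2\le\EE\bigl[\|X_{n+1}\|^2\mid\F_n\bigr]
\le\max\{V_n-\delta,R\}^2+\sigma(V_n)^2 .
\]
As $\sigma(v)^2=o(v)$, the right side is at most $(V_n-\delta/2)^2$ once $V_n$ is
large. This gives \ref{a:drift} with $A=\delta/2$ and $\D$ a large ball, and the
same display gives \ref{a:set}. Next, $Y=V_{n+1}-\|H_n(X_n)\|$ satisfies
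$|Y|\le\sigma(V_n)\|\xi_{n+1}\|$ and $\Delta_n=Y-\EE[Y\mid\F_n]$. Hence
$\Xi_n\le2^p\sigma(V_n)^p$, so \ref{a:jump} holds with $s=pg<p/2$. Now apply
Theorem \ref{thm:main}.
\end{proof}

\begin{remark}
Under these hypotheses any $p>3$ gives mean square boundedness, for every $g<1/2$.
With the same estimate of $\Xi_n$, \cite[Theorem 2.2]{GC} applies only when
$g<1/2-1/p$, so the number of noise moments it requires grows without bound as $g$
approaches $1/2$.
\end{remark}

\end{document}
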